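# The K-SAT problem with any number of clauses and its Gaussian approximation: two sharp inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large clause density, random $K$-SAT is approximated by a Gaussian mixed $p$-spin model. Crisanti, Leuzzi and Parisi read the zero of the Gaussian ground state energy as an upper bound on the satisfiability threshold, although the approximation is only asymptotic. We ask whether the approximation really is a bound. For a Poisson number of clauses with fair signs we prove that it is. At every size, density, clause length and temperature, the quenched free energy of the formula is at least the Gaussian one. This remains true for every positive number of replicas and on every hypergraph of allowed clauses. In the opposite direction, the two quenched free energies differ by at most $\frac12\log 2$ per variable. This constant is optimal: it is approached at zero temperature as $K\to\infty$.

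## 1. Introduction

The cost function of a random optimization problem is a sum of independent terms, one for each constraint. When every variable enters many constraints, it is natural to replace this sum by the Gaussian field with the same mean and covariance. A diluted system then becomes a fully connected spin glass, whose order parameter is a single function.

In the $K$-SAT problem the cost is the number of violated clauses, and the control parameter is the number $\alpha$ of clauses per variable [1]. The Gaussian replacement was carried out by Leuzzi and Parisi [2]. It gives the ground state energy density
$$2^{-K}\bigl(\alpha-P_K\sqrt\alpha\,\bigr),\tag{1}$$
where $P_K$ is the ground state constant of a mixed $p$-spin model.

Crisanti, Leuzzi and Parisi [3] solved this model numerically for $K=3$, with infinitely many steps of replica symmetry breaking. They found that (1) vanishes at $\alpha=7.10969$, and presented this number as an upper bound on the threshold $\alpha_c$. They also pointed out that the neglected terms are controlled neither in size nor in sign. Indeed, a truncated expansion around $\alpha=\infty$ has no evident reason to be an inequality at $\alpha\simeq7$.

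The expansion was made rigorous by Panchenko [4], using an interpolation of Guerra and Toninelli [5] that Dembo, Montanari and Sen [6] had applied to graph cuts. His remainder is $O(\alpha^{1/3})$ and has no known sign. It is guaranteed to be smaller than the square-root term only for $\alpha$ far above the threshold.

Bounds valid at each density come from a different interpolation, with diluted trial systems [7, 8]. They have recently been shown to be exact, which proves the Mézard–Parisi formula [9, 10]. That formula is a variational problem over hierarchies of distributions, and we shall not use it.

In this paper we determine the sign and the worst-case size of the whole remainder. With a Poisson number of clauses, the remainder per variable always lies in
$$\bigl[\,0,\ \tfrac12\log2\,\bigr],$$
and no smaller interval works for all $K$ and $\alpha$. No limit is taken and no assumption on replica symmetry breaking is made.

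The sign is the main result, and it is false for general constraints. It comes from a feature of disjunctions: the clauses that penalize $\sigma_i=+1$ are independent of those that penalize $\sigma_i=-1$. This is a form of reflection positivity, in the spirit of [11]. We use it to show that the density of an energy gap is largest at zero.

The upper end of the interval holds for arbitrary constraints of unit cost. General comparisons of expected maxima go back to Talagrand [12] (see also [13]). Sharp-order Gaussian approximations for maxima with unrestricted covariance were obtained recently in [14, 15]. The distributional bounds of [14, 15] are void at fixed $\alpha$, but they already display the scale of our error, namely the logarithm of the number of configurations. What we claim on this side is therefore the exact constant, rather than the order of magnitude.

The proof of the upper bound borrows two known ideas. One is the log-concavity of choice probabilities [16, 17]. The other is the use of a Gaussian-smoothed optimum as a potential, familiar from online learning [18].

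Section 2 defines the model and states the result. Section 3 places it in a wider class. The two inequalities are proved for that class in Sections 4 and 5. In Section 6 we return to $K$-SAT, derive the bound on the threshold, and show that the constants are optimal.

## 2. The K-SAT model and its over-constrained approximation

Let $\sigma\in\{-1,1\}^N$. A random clause consists of $K$ independent uniform indices $i_1,\dots,i_K$ and $K$ independent fair signs $\epsilon_1,\dots,\epsilon_K$. Its cost is
$$\prod_{k=1}^K\frac{1+\epsilon_k\sigma_{i_k}}2 .$$
The Hamiltonian $H$ is the total cost of a Poisson number of independent clauses, with mean $\alpha N$. Writing $Q=N^{-1}\sum_i\sigma_i\tau_i$, one has
$$\mathbb E H(\sigma)=\frac{\alpha N}{2^K},\qquad \operatorname{Cov}\bigl(H(\sigma),H(\tau)\bigr)=\alpha N\Bigl(\frac{1+Q}4\Bigr)^K .$$

The over-constrained approximation is the Gaussian field with these two moments:
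$$G(\sigma)=2^{-K}\bigl(\alpha N-\sqrt\alpha\,X(\sigma)\bigr),\qquad \mathbb E X(\sigma)X(\tau)=N(1+Q)^K,\tag{2}$$
with $X$ centered. The limit $P_K=\lim_N N^{-1}\mathbb E\max_\sigma X(\sigma)$ exists and is given by the Parisi formula at zero temperature [19, 20].

For an energy function $x$, define
$$Z[x]=\sum_\sigma e^{-x(\sigma)/T},\qquad F_T[x]=-T\log Z[x],\qquad F_0[x]=\min_\sigma x(\sigma).$$

**Theorem 1.** *For all $N,K\ge1$, $\alpha>0$ and $T\ge0$,*
$$0\le\frac1N\Bigl(\mathbb E F_T[H]-\mathbb E F_T[G]\Bigr)\le\frac12\log2 .\tag{3}$$
*Neither bound can be replaced by a better absolute constant, even at $T=0$ and in the limit $N\to\infty$.*

## 3. The comparison in a generalized form

Let $\Omega$ be a finite set of configurations. Take finitely many subsets $S_j\subseteq\Omega$ and rates $\lambda_j>0$, and put
$$H=\sum_j m_j\mathbf 1_{S_j},\qquad G=\sum_j\bigl(\lambda_j+\sqrt{\lambda_j}\,g_j\bigr)\mathbf 1_{S_j}.\tag{4}$$
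Here the $m_j$ are independent Poisson variables with means $\lambda_j$, and the $g_j$ are independent standard Gaussian variables.

We call (4) a *clause model with fair signs* if the following conditions hold.

- The configuration space is $\Omega=\{-1,1\}^N$.
- The index is a pair $j=(A,\epsilon)$. The set $A$ ranges over some family of nonempty subsets of $\{1,\dots,N\}$, and $\epsilon$ ranges over all of $\{-1,1\}^A$.
- One has $S_{A,\epsilon}=\{\sigma:\sigma_A=\epsilon\}$, and the rate $\lambda_{A,\epsilon}=\lambda_A$ does not depend on $\epsilon$.

This class allows mixed clause lengths, lattices and inhomogeneous degrees. It contains the model of Section 2, with $\lambda_A=\alpha N2^{-K}\,\mathbb P(\{i_1,\dots,i_K\}=A)$. Clauses containing a variable with both signs have zero cost and can be dropped.

**Theorem 2.** *In every clause model with fair signs, for all $T\ge0$ and $y>0$,*
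$$\mathbb E\,e^{-yF_T[H]}\le\mathbb E\,e^{-yF_T[G]}.\tag{5}$$
*Consequently $\mathbb E F_T[H]\ge\mathbb E F_T[G]$.*

For $T>0$, inequality (5) says that $\mathbb E Z[H]^n\le\mathbb E Z[G]^n$ for every real replica number $n=yT>0$.

**Theorem 3.** *In every model of the form (4), for all $T\ge0$,*
$$\mathbb E F_T[H]\le\mathbb E F_T[G]+\tfrac12\log|\Omega| .$$

Together these theorems give (3). Both proofs use three standard devices.

*Interpolation.* Let $H_t$ and $G_t$ be the fields (4) with rates $t\lambda_j$. The Poisson and Gaussian variables are taken independent. Write $D_S$ for the derivative in the direction $\mathbf 1_S$. Call $\Phi:\mathbb R^\Omega\to\mathbb R$ *regular* if it is smooth, and it and each of its derivatives grow at most exponentially. For regular $\Phi$,
$$\frac d{dt}\mathbb E\Phi(H_t)=\sum_j\lambda_j\,\mathbb E\bigl[\Phi(H_t+\mathbf 1_{S_j})-\Phi(H_t)\bigr],\tag{6}$$
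$$\frac d{dt}\mathbb E\Phi(G_t)=\sum_j\lambda_j\,\mathbb E\bigl[(D_{S_j}+\tfrac12D_{S_j}^2)\Phi(G_t)\bigr].\tag{7}$$
Smoothness is not needed in (6).

*Removal of the temperature.* Let $\eta_0$ and $(\eta_\sigma)_{\sigma\in\Omega}$ be independent, with distribution function $\exp(-e^{-s})$. Multiplying distribution functions gives the classical Gumbel identity
$$\min_\sigma\bigl(x(\sigma)-T\eta_\sigma\bigr)\overset{d}{=}F_T[x]-T\eta_0 .\tag{8}$$
Moreover $\mathbb E e^{n\eta_0}=\Gamma(1-n)$ for $n<1$.

*Smoothing.* We add $\delta\zeta$ to the energy, where $\delta>0$ and the $\zeta_\sigma$ are standard Gaussian variables, independent of each other and of everything else. This removes ties. At the end we let $\delta\to0$ with the model fixed.

## 4. The sign of the error

We prove Theorem 2. Until Section 4.3 we assume $yT<1$, which includes every $y>0$ when $T=0$.

### 4.1 Reduction to the energy gap

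Define
$$\Phi(x)=\mathbb E\exp\bigl(-y\min(x+\delta\zeta-T\eta)\bigr)=\Gamma(1-yT)\,\mathbb E\,e^{-yF_T[x+\delta\zeta]} .$$
This is the Gaussian convolution of a continuous function of at most exponential growth, so it is regular. Put $x_t=H_{1-t}+G_t$. By (6) and (7),
$$\frac d{dt}\mathbb E\Phi(x_t)=\sum_A\lambda_A\Bigl[\psi_A'(0)+\tfrac12\psi_A''(0)-\psi_A(1)\Bigr],\tag{9}$$
where
$$\psi_A(h)=\sum_{\epsilon\in\{-1,1\}^A}\mathbb E\bigl[\Phi(x_t+h\mathbf 1_{S_{A,\epsilon}})-\Phi(x_t)\bigr]$$
is a smooth function of $h$. We show that each bracket in (9) is nonnegative.

Fix $t$ and $A$, and relabel the variables so that $A=\{1,\dots,k\}$. The total energy $W=x_t+\delta\zeta-T\eta$ has the form
$$W(\sigma)=\sum_B J_B(\sigma_B).\tag{10}$$
All entries $J_B(\epsilon)$ are independent, and the entries of a given table $J_B$ have the same law. The terms $\delta\zeta-T\eta$ belong to the table $B=\{1,\dots,N\}$.

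For each pattern $\epsilon\in\{-1,1\}^A$ let
$$E_\epsilon=\min\{W(\sigma):\sigma_A=\epsilon\}.$$
Order these levels as $E^{(1)}<E^{(2)}<\cdots$, and let $\Delta=E^{(2)}-E^{(1)}$.

Raising one level by $h\ge0$ changes the minimum only if that level is the lowest. In that case the minimum rises by $\min(h,\Delta)$. Hence, for $h\ge0$,
$$\psi_A(h)=\mathbb E\Bigl[e^{-yE^{(1)}}\bigl(e^{-y\min(h,\Delta)}-1\bigr)\Bigr],\qquad \psi_A'(h)=-ye^{-yh}\,\mathbb E\bigl[e^{-yE^{(1)}};\,\Delta>h\bigr].$$

Since $\psi_A$ is smooth and $\Delta>0$ almost surely, the measure $\mathbb E[e^{-yE^{(1)}};\Delta\in dh]$ has a continuous density on $[0,\infty)$. Multiplying by $e^{-yh/2}$, we may write
$$\mu(dh):=\mathbb E\bigl[e^{-y(E^{(1)}+E^{(2)})/2};\,\Delta\in dh\bigr]=\rho(h)\,dh,$$
with $\rho$ continuous on $[0,\infty)$. In this notation
$$\psi_A''(h)=y^2e^{-yh}\,\mathbb E\bigl[e^{-yE^{(1)}};\,\Delta>h\bigr]+ye^{-yh/2}\rho(h).\tag{11}$$
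The first term decreases with $h$. It remains to control the second.

### 4.2 The gap density is largest at zero

**Lemma 4.** *For every $h>0$, $\rho(h)\le\rho(0)$.*

*Proof.* For $1\le i\le k$, minimize $W$ separately on the two half-cubes $\sigma_i=\pm1$. Let $M_i^\pm$ be the two minima. Let $\omega_i^\pm\in\{-1,1\}^{i-1}$ consist of the first $i-1$ coordinates of the corresponding minimizers.

Let $\mathcal F_i$ be generated by the tables $J_B$ with $i\notin B$. In every other table, the two half-cubes use disjoint sets of entries with the same law. Therefore, given $\mathcal F_i$, the pairs $(M_i^+,\omega_i^+)$ and $(M_i^-,\omega_i^-)$ are independent and identically distributed.

Define measures on $\mathbb R$ by
$$\nu_i(ds)=\mathbb E\bigl[e^{-y(M_i^++M_i^-)/2};\ \omega_i^+=\omega_i^-,\ M_i^+-M_i^-\in ds\bigr],\qquad\nu=\sum_{i=1}^k\nu_i .$$
They are symmetric. They are also finite, because the weight is at most $e^{-y\min W}$, which is integrable for $yT<1$. We establish three properties of $\nu$.

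*(a) For every Borel set $I\subseteq(0,\infty)$, $\mu(I)\le2\nu(I)$.*

Let $i$ be the first coordinate at which the two lowest patterns differ. These patterns lie in opposite half-cubes, and each is the lowest pattern of its half-cube. Thus $\omega_i^+=\omega_i^-$ and $\{M_i^+,M_i^-\}=\{E^{(1)},E^{(2)}\}$. Summing over the possible values of $i$ gives $\mu(I)\le\nu(I)+\nu(-I)$.

*(b) As $r\downarrow0$, $\nu([-r,r])\le\mu([0,r])+O(r^2)$.*

Let $\mathcal B_r$ be the event $E^{(3)}\le E^{(1)}+r$, which is empty if $k=1$. Suppose that $\omega_i^+=\omega_i^-$ and $|M_i^+-M_i^-|\le r$. The patterns of the two half-cube minimizers then first differ at $i$. Their levels are $M_i^\pm$, and one of these equals $E^{(1)}$.

Outside $\mathcal B_r$ they must therefore be the two lowest patterns. This determines $i$ uniquely, and it gives $\Delta\le r$ with the same weight as in $\mu$. Hence
$$\nu([-r,r])\le\mu([0,r])+k\,\mathbb E\bigl[e^{-y\min W};\mathcal B_r\bigr].$$
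The last expectation is at most
$$\sum_{\sigma,\tau,\tau'\ \text{distinct}}\mathbb E\Bigl[e^{-yW(\sigma)};\ W(\tau),W(\tau')\in[W(\sigma),W(\sigma)+r]\Bigr].$$
Integrating first over $\zeta_\tau$ and $\zeta_{\tau'}$ bounds each term by $(r/\delta)^2\,\mathbb E e^{-yW(\sigma)}$.

*(c) For each $r>0$, the function $h\mapsto\int(r-|s-h|)_+\,\nu(ds)$ is largest at $h=0$.*

Put
$$\varphi_i(\omega,v)=\mathbb E\bigl[e^{-yM_i^+/2};\ \omega_i^+=\omega,\ M_i^+\in[v,v+r]\ \big|\ \mathcal F_i\bigr].$$
The set of $v$ for which both $M_i^+-h$ and $M_i^-$ lie in $[v,v+r]$ has length $(r-|M_i^+-M_i^--h|)_+$. Conditional independence therefore gives
$$\int(r-|s-h|)_+\,\nu_i(ds)=\mathbb E\sum_\omega\int\varphi_i(\omega,v+h)\,\varphi_i(\omega,v)\,dv .$$
By the Cauchy–Schwarz inequality in $v$, the right side is largest at $h=0$.

Now let $0<r<h$. Using (a), (c) and (b) in this order,
$$\int(r-|s-h|)_+\,\rho(s)\,ds\le2\int(r-|s|)_+\,\nu(ds)=2\int_0^r\nu([-s,s])\,ds\le\rho(0)r^2+o(r^2).$$
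The left side equals $\rho(h)r^2+o(r^2)$. Divide by $r^2$ and let $r\downarrow0$. ∎

### 4.3 Moments and quenched free energy

By (11) and Lemma 4, $\psi_A''(h)\le\psi_A''(0)$ for $h\ge0$. Since $\psi_A(0)=0$, Taylor's formula gives
$$\psi_A(1)\le\psi_A'(0)+\tfrac12\psi_A''(0).$$
Thus (9) is nonnegative, and $\mathbb E\Phi(H)\le\mathbb E\Phi(G)$. Letting $\delta\to0$ proves (5) for $yT<1$.

The case $n=yT\ge1$ is simpler. Take the regular function $\Phi(x)=Z[x]^n$. If a set $S$ has Gibbs weight $\pi$ under $x$, put
$$b_h=1-\pi+\pi e^{-h/T},\qquad\pi_h=\pi e^{-h/T}/b_h .$$
Then
$$\frac{d^2}{dh^2}\Phi(x+h\mathbf 1_S)=T^{-2}\,\Phi(x)\,b_h^n\,\bigl[n\pi_h+n(n-1)\pi_h^2\bigr].$$
Both $b_h$ and $\pi_h$ are nonincreasing in $h$. So again $\psi_A''(h)\le\psi_A''(0)$, and (5) follows from (9).

Finally, $(1-\mathbb E e^{-yF})/y\to\mathbb E F$ as $y\downarrow0$, for both $F=F_T[H]$ and $F=F_T[G]$. This gives the quenched inequality and completes the proof of Theorem 2. ∎

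## 5. The size of the error

We now prove Theorem 3, for arbitrary $\Omega$ and $S_j$. We add to the Gaussian ground state energy a penalty that costs at most $\frac12\log|\Omega|$. Once the penalty is optimized, the interpolation becomes monotone in the direction opposite to that of Section 4.

### 5.1 Ground state probabilities

Fix $\delta>0$ and set
$$u_t(z)=\mathbb E\min(z+G_t+\delta\zeta).$$
We allow some, but not all, coordinates of $z$ to be $+\infty$. This amounts to deleting those configurations. Derivatives and sums then refer to the remaining ones.

The function $u_t$ is smooth, and
$$p_\sigma(z):=\partial_\sigma u_t(z)>0$$
is the probability that $\sigma$ is the minimizer. The first and second derivatives of $u_t$ are bounded, uniformly in $t$ and $z$, by a constant depending on $\delta$.

The probability $p_\sigma$ is unchanged when a constant is added to $z$. It is nondecreasing in $z_\tau$ for $\tau\ne\sigma$. For a set $S$ and $\sigma\in S$, define
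$$a_\sigma=-D_S\log p_\sigma=\frac1{p_\sigma}\sum_{\tau\notin S}\partial_\tau p_\sigma .$$
The two properties just stated give
$$0\le a_\sigma\le-\frac{\partial_\sigma^2u_t}{p_\sigma}.\tag{12}$$
By the definition of $a_\sigma$,
$$(D_S+\tfrac12D_S^2)\,u_t=\sum_{\sigma\in S}p_\sigma\Bigl(1-\frac{a_\sigma}2\Bigr).\tag{13}$$

Prékopa's theorem [16] states that the convolution of log-concave functions is log-concave. The function $p_\sigma$ is the convolution of a Gaussian density with the indicator of the convex cone $\{w:w_\sigma\le w_\tau\text{ for all }\tau\}$. Hence $\log p_\sigma$ lies below its tangent plane, and
$$p_\sigma(z+h\mathbf 1_S)\le p_\sigma(z)\,e^{-a_\sigma h}.\tag{14}$$

### 5.2 The optimal penalty

For $x\in\mathbb R^\Omega$ define
$$U_t(x)=\min_q\,u_t\bigl(x-\tfrac12\log q\bigr),$$
where $q$ runs over the probability vectors on $\Omega$. By dominated convergence the expression is continuous on the closed simplex, so the minimum is attained. The penalty is nonnegative and the uniform vector is admissible, so
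$$u_t(x)\le U_t(x)\le u_t(x)+\tfrac12\log|\Omega| .\tag{15}$$
Normalizing an arbitrary nonzero vector $r\ge0$ gives
$$U_t(x)\le u_t\bigl(x-\tfrac12\log r\bigr)+\tfrac12\log\sum_\sigma r_\sigma .\tag{16}$$

Fix $t$ and $x$. Let $q$ be a minimizer, put $z=x-\frac12\log q$, and work on the support of $q$. Taking $r=qe^{-2v}$ in (16) shows that
$$v\longmapsto u_t(z+v)+\tfrac12\log\sum_\sigma q_\sigma e^{-2v_\sigma}$$
has a minimum at $v=0$. The first and second order conditions are
$$p_\sigma(z)=q_\sigma,\qquad\partial_\sigma^2u_t(z)+2q_\sigma(1-q_\sigma)\ge0 .$$
Combined with (12), they show that at the point $z$, for every set $S$ and every $\sigma\in S$,
$$0\le a_\sigma<2 .\tag{17}$$

### 5.3 Adding one constraint

**Lemma 5.** *With $z$ as above, for every $S\subseteq\Omega$,*
$$U_t(x+\mathbf 1_S)-U_t(x)\le(D_S+\tfrac12D_S^2)\,u_t(z).$$

*Proof.* Let $v$ vanish outside $S$ and be nonnegative on $S$. Apply (16) at $x+\mathbf 1_S$ with $r=qe^{-2(v-\mathbf 1_S)}$. Using $q=p$ and $\log s\le s-1$, we obtain
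$$U_t(x+\mathbf 1_S)-U_t(x)\le u_t(z+v)-u_t(z)+\frac12\sum_{\sigma\in S}p_\sigma\bigl(e^{-2(v_\sigma-1)}-1\bigr).\tag{18}$$

Let $Y=z+G_t+\delta\zeta$, let $\sigma^*$ be its minimizer, and put
$$\Delta_S=\min_{\tau\notin S}Y_\tau-\min Y\in[0,\infty].$$
After adding $v$ one may either keep $\sigma^*$ or move to the best configuration outside $S$. Thus
$$\min(Y+v)-\min Y\le\min(v_{\sigma^*},\Delta_S).$$
For $\sigma\in S$ and $h\ge0$ one has $\mathbb P(\sigma^*=\sigma,\ \Delta_S>h)=p_\sigma(z+h\mathbf 1_S)$. By (14),
$$u_t(z+v)-u_t(z)\le\sum_{\sigma\in S}p_\sigma\int_0^{v_\sigma}e^{-a_\sigma h}\,dh .\tag{19}$$

The variables $v_\sigma$ are now decoupled. By (17) we may choose $v_\sigma=2/(2-a_\sigma)$. If $a_\sigma=0$, the total coefficient of $p_\sigma$ in (18) and (19) is $1$. If $a=a_\sigma>0$, put
$$b=\frac{2a}{2-a}=av_\sigma=2(v_\sigma-1).$$
The coefficient is then
$$\Bigl(\frac1a-\frac12\Bigr)(1-e^{-b})=\frac{1-e^{-b}}b\le\frac2{2+b}=1-\frac a2 .$$
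The inequality in this line is equivalent to $\tanh(b/2)\le b/2$. Comparison with (13) proves the lemma. ∎

### 5.4 Integration

The point $z$ does not depend on $S$. Summing Lemma 5 over the sets $S_j$ and using (7) gives
$$\sum_j\lambda_j\bigl[U_t(x+\mathbf 1_{S_j})-U_t(x)\bigr]\le\partial_tu_t(z).\tag{20}$$

The derivative $\partial_tu_t$ is bounded uniformly in $z$. So $U_t(x)$ is Lipschitz in $t$, uniformly in $x$. It is also Lipschitz in $x$.

Let $t\in(0,1)$ be a point where $\partial_tU_t(x)$ exists. The function $s\mapsto u_s(z)-U_s(x)$ is nonnegative and vanishes at $s=t$. Hence the right side of (20) equals $\partial_tU_t(x)$.

For fixed $x$, the field $x+H_{1-t}$ takes values in a countable set independent of $t$. For almost every $t$, the preceding identity therefore holds at all these values at once. By (6) and (20), the Lipschitz function
$$t\longmapsto\mathbb E\,U_t(x+H_{1-t})$$
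has a nonnegative derivative almost everywhere. Consequently $\mathbb E U_0(x+H)\le U_1(x)$.

Using (15) and letting $\delta\to0$, we find
$$\mathbb E\min(x+H)\le\mathbb E\min(x+G)+\tfrac12\log|\Omega|\qquad\text{for every }x\in\mathbb R^\Omega .$$
Take $x=-T\eta$, average over $\eta$, and apply (8). This proves Theorem 3. ∎

## 6. Thermodynamics of the K-SAT problem at finite density

For $K\ge2$ the limit $e_K(\alpha)=\lim_NN^{-1}\mathbb E\min H$ exists [10, 21]. At $T=0$, inequality (3) becomes
$$\frac{\alpha-P_K\sqrt\alpha}{2^K}\le e_K(\alpha)\le\frac{\alpha-P_K\sqrt\alpha}{2^K}+\frac12\log2\qquad\text{for all }\alpha>0.\tag{21}$$

### 6.1 Optimality of the constants

Put $\lambda=\alpha/2^K$ and $c_K=2^{-K/2}P_K$. The Gaussian energy density is then $\lambda-c_K\sqrt\lambda$.

The field $2^{-K/2}X$ has variance $N$ and correlations $((1+Q)/2)^K$, which decrease with $K$. The Sudakov–Fernique inequality and the usual bound on Gaussian maxima give
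$$\pi^{-1/2}=c_1\le c_K\le\sqrt{2\log2}.$$

The upper value is the limit as $K\to\infty$. To see this, fix $0<\varepsilon<\frac12$ and let $s(\varepsilon)$ be the binary entropy. A greedy choice gives at least $e^{N(\log2-s(\varepsilon))}$ configurations at mutual Hamming distance larger than $\varepsilon N$. Their correlations are at most $(1-\varepsilon)^K$. Comparing with independent Gaussian variables gives
$$c_K^2\ge2\bigl(1-(1-\varepsilon)^K\bigr)\bigl(\log2-s(\varepsilon)\bigr).$$
Now let $K\to\infty$ and then $\varepsilon\to0$.

At $\lambda=c_K^2/4$ the Gaussian energy density equals $-c_K^2/4$, whereas $e_K\ge0$. The error is therefore at least $c_K^2/4$, which tends to $\frac12\log2$. At the other end, $e_K\le\lambda$, so the error tends to zero as $\alpha\to0$. This completes the proof of Theorem 1. ∎

The lower bound in (21) is also sharp for each fixed $K$, in the sense that $P_K$ cannot be replaced by a smaller number. This follows from the upper bound as $\alpha\to\infty$. More precisely, the gain over a random assignment satisfies
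$$1-\frac{\sqrt\pi\,\log2}{2\sqrt\lambda}\le\frac{\lambda-e_K(\alpha)}{c_K\sqrt\lambda}\le1 .$$
The Gaussian approximation is thus accurate as soon as $\alpha\gg2^K$, uniformly in $K$.

### 6.2 The role of the hypotheses

Fixing the number of clauses at $\lfloor\alpha N\rfloor$ changes the expected free energy by at most $\sqrt{\alpha N}+1$. So (21) holds in that ensemble too. The lower bound at finite $N$ can fail there, however. For $N=K=\alpha=1$ the single clause is always satisfiable, while (2) gives $\mathbb E\min G=\frac12(1-\sqrt{2/\pi})>0$.

The sign also depends on the constraints being disjunctions. Consider conjunctions of all $N$ variables, with fair signs. These correspond to the sets $S_\tau=\Omega\setminus\{\tau\}$, which we take with rate $1$. Then
$$\mathbb E\min H-\mathbb E\min G=1+\mathbb E\max_\tau g_\tau-\mathbb E\max_\tau m_\tau .$$
The Gaussian maximum is of order $\sqrt N$, and the Poisson maximum is of order $N/\log N$. The difference is therefore negative for large $N$.

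### 6.3 The bound on the threshold

Let $\alpha>P_K^2$. By (21), $\mathbb E\min H$ grows linearly in $N$. Adding a clause changes $\min H$ by at most one, so the Poincaré inequality for Poisson variables gives $\operatorname{Var}(\min H)\le\alpha N$. With probability tending to one, every assignment then violates a positive fraction of the clauses. Hence
$$\alpha_c(K)\le P_K^2 .$$

For $K=3$, with $\alpha$ counted in clauses per variable, $P_3^2$ is the quantity evaluated as $7.10969$ in [3]. We have not certified those digits. What is proved is that the quantity computed there is a true upper bound.

As an estimate of the threshold it is weak. For $K=3$ the first moment bound is already $5.191$. For large $K$, Section 6.1 gives $P_K^2\sim2^{K+1}\log2$, which is asymptotically twice the true value [22]. The strength of (21) lies in the unsatisfiable phase, where it fixes the energy density to within $\frac12\log2$ at every $\alpha$.

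## 7. Conclusions

For Poisson formulas with fair signs, the over-constrained approximation is an exact inequality. It bounds the quenched free energy from below and every positive moment of the partition function from above. Any lower bound on the free energy of the Gaussian model therefore passes to the formula without loss, on any hypergraph. The terms neglected in [2, 3] add up to a nonnegative quantity, which never exceeds $\frac12\log2$ per variable.

The argument does not show that $(\alpha2^{-K}-e_K(\alpha))/\sqrt\alpha$ increases with $\alpha$. It shows only that the limit of this ratio is its supremum. Nor does it decide the sign for parity or not-all-equal constraints, where the two half-cubes are no longer conditionally independent.

As a by-product, Theorem 3 compares Poisson and Gaussian minima, with the best possible constant, for an arbitrary finite family of sets. It applies unchanged to any problem in which constraints of unit cost arrive as a Poisson process, including cuts and colourings of random multigraphs.
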